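# Exact Bayesian learning of smooth probability functions with Beta posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Bayes' rule can share experience between Bernoulli tests under a prior on Lipschitz functions, while every point-wise posterior remains a finite Beta mixture that gains at most one pseudo-count per test. We prove that a non-trivial prior of this kind, with marginals $\mathrm{Beta}(\alpha(x),\beta(x))$, exists if and only if $\alpha$ and $\beta$ are constant and both at least $1$. The uniform prior is thus exactly critical. In this range, a random link function makes any latent process conjugate, which yields minimax contraction rates in every dimension. On the interval, we give a Lipschitz prior whose exact posterior after $t$ tests is computable in $\mathcal O(t^{7/3}\log t)$ operations. It converges at the minimax rate at every point, under arbitrary affine contextual features.

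## 1. Introduction

When a single success probability is learned from Bernoulli tests, the Beta distribution reduces Bayesian inference to counting. When the probability is a smooth function of some features, each test should also inform us about nearby points. For Gaussian observations, Gaussian processes do this without leaving the Gaussian family. It is natural to look for a counterpart for Bernoulli observations.

The Continuous Correlated Beta Process (CCBP) of Goetschalckx et al. (2011) spreads the pseudo-count of each test with a kernel. Rolland et al. (2019) showed that a shrinking kernel gives a convergent method, the Smooth Beta Process (SBP). They point out that sharing destroys conjugacy, and that their update is not Bayesian. The same paper meets a second failure of conjugacy, caused by contextual features, and repairs it exactly: after $t$ tests at one point, the posterior is a mixture of $t+1$ Beta distributions.

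This paper asks whether the same repair works for sharing. Is there a prior on Lipschitz functions whose true posterior has this form at every point, wherever the tests are performed? We determine all Beta marginals for which the answer is yes.

### 1.1. Basic model and the challenge

Let $\mathcal X=[0,1]^d$ with the Euclidean norm, and let $\pi:\mathcal X\to[0,1]$ be unknown. In the *static* setting we observe $\mathcal S=\{(x_i,s_i)\}_{i\le t}$, with independent $s_i\sim\mathrm{Bernoulli}(\pi(x_i))$.

A prior is a random function $\tilde\pi$ with Beta marginals $\tilde\pi(x)\sim\mathcal B(\alpha(x),\beta(x))$. We write $\tilde\pi(x|\mathcal S)$ for a draw from the Bayesian posterior of $\tilde\pi(x)$.

**Definition 1.** The prior is *conjugate* if, for all $x$, $t$ and $\mathcal S$, the law of $\tilde\pi(x|\mathcal S)$ is a finite mixture of laws $\mathcal B(\alpha(x)+u,\beta(x)+v)$, where $u,v$ are real and $u+v\le t$.

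The outputs of CCBP, SBP and the contextual versions of SBP all have this form. Here we require it of the true posterior.

We measure smoothness by
$$D(x,y)=\mathbb E\big(\tilde\pi(x)-\tilde\pi(y)\big)^2 .$$
The prior is *mean-square Lipschitz* if $D(x,y)\le C\|x-y\|^2$ for some $C$. This holds whenever the paths have a square-integrable Lipschitz constant. The prior is *trivial* if $D\equiv0$, that is, if it is a random constant.

**Dynamic setting.** As in Rolland et al. (2019), a test may also carry a known context $(A_i,B_i)$, with $B_i$ and $A_i+B_i$ in $[0,1]$. It then succeeds with probability $A_i\pi(x_i)+B_i$.

### 1.2. Our contributions

1. We show that non-trivial, mean-square Lipschitz, conjugate priors exist exactly when $\alpha$ and $\beta$ are constants that are at least $1$.
2. For all such parameters, we turn an arbitrary latent process into a conjugate prior, and obtain minimax contraction rates.
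3. For $d=1$, we give an exact sub-cubic inference engine with a point-wise minimax guarantee under arbitrary contexts.

**Roadmap.** Section 3 settles the existence question in the static setting. Section 4 builds the inference engine for the dynamic setting, and Section 5 works through a small example. All proofs are in Appendix A.

## 2. Related Work

**Smooth priors with Beta marginals.** These can be built from copulas (Wilson and Ghahramani, 2010), from ratios of squared Gaussian fields (Vio et al., 2001), or from logistic-beta processes (Lee et al., 2024). Posterior inference for such priors relies on sampling or approximation. Probit models have closed-form posteriors (Durante, 2019), but these involve $t$-dimensional Gaussian orthant probabilities.

**Exact filters with rough paths.** The closest earlier work concerns the stationary Wright–Fisher diffusion, which is conjugate for all $\alpha,\beta>0$ (Chaleyat-Maurel and Genon-Catalot, 2009; Papaspiliopoulos and Ruggiero, 2014). Judd and Spanò (2026) extend this line to subordinated diffusions. Such priors have Brownian roughness or jumps. We know of no earlier result on how smooth a conjugate prior can be.

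**Polynomial regression and spheres.** Pairs of Beta variables with polynomial conditional moments were studied by Gasper (1972) and Griffiths and Spanò (2013). Our obstruction needs three points.

Our constructions use several classical ingredients:

- the complex matrix Beta law (Khatri, 1965);
- an expression from the product formula for Jacobi polynomials (Koornwinder, 1974);
- the random walk on the sphere (Roberts and Ursell, 1960);
- likelihoods written as squared moduli, as in Bayesian quantum state estimation (Jones, 1991).

The proof of the point-wise rate combines a Peierls-type surgery with the Hellinger tests of Le Cam and Birgé.

## 3. Inference for the static setting

### 3.1. The form of a conjugate posterior

We first observe that mixtures cannot be avoided.

**Proposition 1.** Suppose that $\tilde\pi$ is mean-square continuous, and that every point-wise posterior after one test is a single Beta distribution. Then $\tilde\pi$ is trivial.

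Next, although Definition 1 permits fractional pseudo-counts, Bayes' rule never produces them.

**Lemma 1.** A prior is conjugate if and only if, for all $x$ and $\mathcal S$, there are $c_0,\dots,c_t\ge0$ such that
$$\Pr(s_1,\dots,s_t\mid\tilde\pi(x)=p)=\sum_{k=0}^t c_k\,p^k(1-p)^{t-k}.\tag{1}$$
In that case, in both the static and the dynamic setting, the posterior is a mixture
$$\tilde\pi(x|\mathcal S)\sim\sum_{k=0}^tC_k\,\mathcal B\big(\alpha(x)+k,\ \beta(x)+t-k\big).\tag{2}$$

Equation (2) is the form obtained in Corollary 1 of Rolland et al. (2019) for tests at a single point.

### 3.2. Which marginals allow smooth sharing

**Theorem 1.** Let $d\ge1$ and $\alpha,\beta:\mathcal X\to(0,\infty)$. The following are equivalent.

- (a) Some non-trivial conjugate prior with marginals $\mathcal B(\alpha(x),\beta(x))$ is mean-square Lipschitz.
- (b) The functions $\alpha$ and $\beta$ are constant, and $\min(\alpha,\beta)\ge1$.
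- (c) For every $L>0$, some non-trivial conjugate prior with these marginals has $L$-Lipschitz, infinitely differentiable paths.

Necessity comes from a strengthened triangle inequality.

**Theorem 2.** Let $\tilde\pi$ be conjugate, with $D(x,y)\le C\|x-y\|^{2H}$ for some $H>1/2$. Then $\alpha$ and $\beta$ are constant, and for all $x,y,z$,
$$D(y,z)\le\big(1+\min(\alpha,\beta)\big)\big(D(x,y)+D(x,z)\big).\tag{3}$$
Consequently, $\tilde\pi$ is trivial if $H>\frac12\log_2\big(2+2\min(\alpha,\beta)\big)$.

**Remark 1.** Every process satisfies (3) with the factor $2$, and a non-trivial Lipschitz process needs the full factor. Thus Jeffreys' prior $\mathcal B(\frac12,\frac12)$ admits no Lipschitz conjugate sharing. Neither does any location-dependent choice of pseudo-counts.

**Remark 2.** The condition $H>1/2$ is sharp for the constancy of $\alpha$ and $\beta$. Consider a Dirichlet process whose base measure is Lebesgue measure on $[-1,2]$. On $[0,1]$, its distribution function has marginals $\mathcal B(1+x,2-x)$ and exponent $H=1/2$. Given its value $p$ at $x$, all other values and their complements are non-negative combinations of $p$ and $1-p$, with coefficients independent of $p$. Hence (1) holds.

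### 3.3. Conjugate sharing via a random link function

Fix $\alpha,\beta\ge1$. Draw independently
$$P\sim\mathcal B(\alpha,\beta),\qquad r^2\sim\mathcal B(1,\alpha+\beta-2),\qquad w\sim\mathcal B(\alpha-1,\beta-1),$$
with $r\ge0$, and draw $\omega$ uniformly on the complex unit circle. Here $\mathcal B(a,0)$ is the point mass at $1$, and $\mathcal B(0,b)$ with $b>0$ is the point mass at $0$. Define the random sinusoid
$$\sigma(\theta)=\big|\sqrt P\cos\theta+r\omega\sqrt{1-P}\sin\theta\big|^2+(1-r^2)\,w\sin^2\theta.\tag{4}$$

**Theorem 3.** The function $\sigma$ maps $\mathbb R$ to $[0,1]$ and is $1$-Lipschitz. For every real process $h$ on $\mathcal X$ independent of $\sigma$, the prior $\tilde\pi=\sigma\circ h$ is conjugate, with marginals $\mathcal B(\alpha,\beta)$.

In particular, a logistic Gaussian process with any kernel becomes conjugate once its link is replaced by (4).

Since $h$ is arbitrary, conjugacy costs nothing in the rate of contraction. Let $\mathcal H$ be a ball in the Hölder space of order $\nu\ge1$ on $\mathcal X$, where $\nu=1$ means Lipschitz. Draw $j\ge1$ with probability $2^{-j}$. Then draw $h$ uniformly from a smallest sup-norm $2^{-j}$-net of $\mathcal H$ contained in $\mathcal H$.

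**Corollary 1.** Suppose $\eta\le\pi\le1-\eta$ for some $\eta>0$, and $\arccos\sqrt\pi\in\mathcal H$. Let the $x_i$ be i.i.d. uniform. Under the conjugate prior $\sigma\circ h$, which does not depend on $t$, the posterior probability of
$$\|\tilde\pi-\pi\|_{L_2(\mathcal X)}>C\,t^{-\nu/(2\nu+d)}$$
tends to $0$ in probability, for some constant $C$.

## 4. Inference for the dynamic setting

Theorem 3 expresses the weights in (2) as integrals over $h$. We now take $d=1$ and $\alpha=\beta=1$, and give a prior for which they can be computed exactly.

### 4.1. The Geodesic Beta Process

Fix $\kappa>0$ and an integer $N\ge1$, and let $\Delta=1/N$. The *knots* $j\Delta$ divide $[0,1]$ into $N$ closed *cells*.

Let $\gamma(0)$ be uniform on the unit sphere of $\mathbb R^3$. At each knot, $\gamma$ picks a fresh uniform tangent direction, and follows the corresponding great circle at speed $2\kappa$ until the next knot. The *Geodesic Beta Process* (GBP) is the rescaled height
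$$\tilde\pi(x)=\tfrac12\big(1+\gamma_3(x)\big).$$
Its paths are $\kappa$-Lipschitz. Its marginals are uniform by Archimedes' theorem.

A *message* $(y;c_0,\dots,c_n)$ of degree $n$ stands for the factor $\sum_kc_k\tilde\pi(y)^k(1-\tilde\pi(y))^{n-k}$. A success is the message $(x_i;B_i,A_i+B_i)$, and a failure is $(x_i;1-B_i,1-A_i-B_i)$. Define
$$F^1_u(z,z')=(z\cos\kappa u+\sin\kappa u)(z'\cos\kappa u+\sin\kappa u),$$
$$F^0_u(z,z')=(\cos\kappa u-z\sin\kappa u)(\cos\kappa u-z'\sin\kappa u).$$

To *merge* several messages at $y$, replace each message $(y+u;c_0,\dots,c_n)$ by the polynomial $\sum_kc_k(F_u^1)^k(F_u^0)^{n-k}$, and multiply these polynomials. The result is a message at $y$ whose degree is the sum of the degrees. Its $k$-th entry is the coefficient of $(zz')^k$ in the product.

> **Algorithm 1: Exact inference for GBP**
>
> **Input:** tests $\{(x_i,s_i,A_i,B_i)\}_{i\le t}$ and a query point $x$, each assigned to one cell containing it.
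>
> **Output:** the law of $\tilde\pi(x|\mathcal S)$.
>
> 1. Visit the cells to the left of the cell of $x$, from left to right. In each, merge its tests and any incoming message at its right end, and pass the result on.
> 2. Treat the cells to the right symmetrically.
> 3. In the cell of $x$, merge the tests and incoming messages at $x$, obtaining $(x;c_0,\dots,c_t)$.
> 4. Return $\sum_kC_k\mathcal B(1+k,1+t-k)$, where $C_k\propto c_k\,k!\,(t-k)!$.

**Theorem 4.** GBP is conjugate. Algorithm 1 returns its exact posterior in $\mathcal O(Nt^2\log t)$ arithmetic and trigonometric operations.

### 4.2. Convergence under arbitrary contexts

Define the effective number of tests by
$$T=\sum_{i=1}^t\tau_i,\qquad\tau_i=\frac{A_i^2}{(A_i+2B_i)(2-A_i-2B_i)},$$
with $\tau_i=0$ if $A_i=0$. Both factors of the denominator are at least $|A_i|$, so $\tau_i\le1$. In the static setting, $T=t$.

**Theorem 5.** Let $\pi:[0,1]\to[\eta,1-\eta]$ be $L$-Lipschitz, with $\eta>0$. Let the contexts be deterministic with $T\ge1$, and let the $x_i$ be i.i.d. uniform. Take $\kappa\ge(L+3)/\sqrt\eta$ and $N=\lceil T^{1/3}\rceil$. Then the GBP posterior satisfies
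$$\sup_{x\in[0,1]}\mathbb E_{\mathcal S}\,\mathbb E\big(\tilde\pi(x|\mathcal S)-\pi(x)\big)^2\le C\,T^{-2/3},$$
where $C$ depends only on $L,\eta,\kappa$. Algorithm 1 computes it in $\mathcal O(t^{7/3}\log t)$ operations.

**Remark 3.** The rate is minimax, by the usual two-point argument with a bump of height and width of order $T^{-1/3}$ and the bound (7) below. For $A_i=1-B$ and $B_i=B$ we have $T=t(1-B)/(1+B)$. This recovers the one-dimensional rate of Rolland et al. (2019), in the same loss, for a true posterior. Their restriction $A_i+B_i=1$ is not needed, and contexts are not averaged.

**Remark 4.** Exactness has a price. SBP runs in linear time and allows $\pi$ to approach $0$ and $1$. The paths of GBP satisfy $|\tilde\pi'|\le2\kappa\sqrt{\tilde\pi(1-\tilde\pi)}$, so they cannot reach these values with a non-zero slope.

## 5. A worked example

Consider two static successes at distance $u$ from $x$, inside the cell of $x$. Put $a=\cos^2\kappa u$ and $b=\sin^2\kappa u$. Either test alone gives the message $(x;b,a)$, so it acts like a test at $x$ with context $(A,B)=(a-b,b)$. The two tests together do not act like independent contexts:

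| Two successes | Message $(c_0,c_1,c_2)$ at $x$ |
|---|---|
| at $x$, each with context $(a-b,b)$ | $(b^2,\ 2ab,\ a^2)$ |
| both at $x+u$ | $(b^2,\ 4ab,\ a^2)$ |
| at $x-u$ and $x+u$ | $(b^2,\ 0,\ a^2)$ |

A smooth path that rises on one side of $x$ falls on the other, and this lowers the middle coefficient. For the uniform prior it is lowered exactly to zero. The proof of Theorem 2 shows that with $\alpha<1$ it would have to become negative for some pair of tests.

## 6. Conclusions

Lipschitz smoothness, experience sharing and exact Beta-mixture posteriors are compatible precisely when the prior pseudo-counts are constant and at least one. In this range, conjugate priors attain minimax rates. On the interval, the uniform case also admits exact polynomial-time inference.

**Discussion and future work.** When $\min(\alpha,\beta)<1$, the best mean-square Hölder exponent lies between the Wright–Fisher value $1/2$ and the bound of Theorem 2. We have not determined it. For $d\ge2$ we have proved existence and integrated rates, but we give neither an efficient algorithm nor a point-wise rate. We have not studied Algorithm 1 in finite precision.

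## A. Proofs

### A.1. Proofs on the form of the posterior

**Proof of Lemma 1.** The posterior density is proportional to the prior density times the left side of (1). Hence (1) implies (2), and therefore conjugacy.

Conversely, conjugacy makes the left side of (1) a finite positive combination of terms $p^u(1-p)^v$ with $u+v\le t$. Summing over all $2^t$ outcomes gives
$$\sum_ja_j\,p^{u_j}(1-p)^{v_j}=1\quad\text{on }(0,1),\qquad a_j>0 .$$
Every term is bounded, so $u_j,v_j\ge0$.

Suppose some $u_j$ is not an integer, and let $u$ be the smallest such exponent. As $p\to0$, the terms with non-integer $u_j$ sum to $(a+o(1))p^u$ with $a>0$. This sum also equals $1$ minus the remaining terms, which is analytic at $0$. This is a contradiction. The $v_j$ are integers for the same reason. Multiplying each term by $(p+(1-p))^{t-u_j-v_j}$ gives (1).

Finally, the probability of either outcome of a contextual test is a non-negative combination of $\tilde\pi(x_i)$ and $1-\tilde\pi(x_i)$. So (1) and (2) extend to the dynamic setting. ∎

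**Proof of Proposition 1.** Let $P=\tilde\pi(x)$ and $Q=\tilde\pi(y)$. By assumption, both $\mathbb E[Q\mid P=p]$ and its complement have the form $cp^u(1-p)^v$. Boundedness gives $u,v\ge0$.

If they are not constant, the limits at $0$ and $1$ force them to be $p^u$ and $(1-p)^v$ in some order, with $u,v>0$. Since $1-p^u$ has a simple zero at $1$, we get $v=1$ and then $u=1$.

Thus $\operatorname{Cov}(P,Q)/\operatorname{Var}P\in\{-1,0,1\}$. This ratio is continuous in $y$ and equals $1$ at $y=x$. Hence $\mathbb E[Q\mid P]=P$ for all $x,y$. Exchanging the two points gives $\mathbb EP^2=\mathbb E[PQ]=\mathbb EQ^2$, so $D\equiv0$. ∎

### A.2. Proof of the obstruction

**Proof of Theorem 2.** Let $P=\tilde\pi(x)$, $Q=\tilde\pi(y)$ and $R=\tilde\pi(z)$.

*One test.* By Lemma 1, $\mathbb E[Q\mid P]$ is affine in $P$, with values in $[0,1]$. Therefore
$$\mathbb E[Q-P\mid P]=b_0(1-P)-b_1P,\qquad b_0,b_1\ge0 .$$
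It follows that $\operatorname{Cov}(P,P-Q)=(b_0+b_1)\operatorname{Var}P$. In the same way, $\operatorname{Cov}(Q,Q-P)\ge0$. The two covariances sum to $\operatorname{Var}(P-Q)\le D(x,y)$, so
$$\big|\mathbb E[Q-P\mid P]\big|\le b_0+b_1\le D(x,y)/\operatorname{Var}P .$$
We also have $\mathbb EQ^2-\mathbb EP^2=D(x,y)+2\mathbb E[P(Q-P)]$. For fixed $x$, the first two moments of $Q$ thus differ from those of $P$ by $\mathcal O(D(x,y))=o(\|x-y\|)$. These moments have zero derivative everywhere, so they are constant. They determine $\alpha$ and $\beta$.

*Two tests.* The affine functions $\mathbb E[Q-P\mid P]$ and $\mathbb E[R-P\mid P]$ now have mean zero. Hence, for some $a$ and $b$,
$$\mathbb E[Q-P\mid P]=a\big(\alpha(1-P)-\beta P\big),\qquad\mathbb E[R-P\mid P]=b\big(\alpha(1-P)-\beta P\big).$$
Let $V=\mathbb E[P(1-P)]=(\alpha+\beta)\operatorname{Var}P$. Then $D(x,y)=2\mathbb E[P(P-Q)]=2aV$, and likewise $D(x,z)=2bV$.

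Apply (1) to two successes at $y$ and $z$:
$$\mathbb E[QR\mid P=p]=c_0(1-p)^2+c_1p(1-p)+c_2p^2,\qquad c_k\ge0 .$$
The polynomial $g(p)=\mathbb E[(Q-P)(R-P)\mid P=p]$ therefore satisfies
$$\begin{aligned}g(p)&=\mathbb E[QR\mid P=p]-p^2-(a+b)\,p\,\big(\alpha(1-p)-\beta p\big)\\&=c_0(1-p)^2+\big(c_1-\alpha(a+b)\big)p(1-p)+g(1)p^2 .\end{aligned}$$
Moreover $g(p)=\mathbb E[(1-Q)(1-R)\mid P=p]+\mathcal O(1-p)$, so $g(1)\ge0$. Consequently
$$\mathbb Eg(P)\ge-\alpha(a+b)V=-\frac\alpha2\big(D(x,y)+D(x,z)\big).$$
Since $D(y,z)=D(x,y)+D(x,z)-2\mathbb Eg(P)$, we obtain (3) with the factor $1+\alpha$. Applying this to $1-\tilde\pi$ gives the factor $1+\beta$.

*Iteration.* Let $D^*(\delta)=\sup_{\|y-z\|\le\delta}D(y,z)$ and $\lambda=2+2\min(\alpha,\beta)$. Taking $x$ to be the midpoint in (3) gives $D^*(\delta)\le\lambda D^*(\delta/2)$. Hence $D^*(\delta)\le C\delta^{2H}(\lambda4^{-H})^n$ for every $n$. This tends to $0$ when $4^H>\lambda$. ∎

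### A.3. Proofs for the random link function

**Proof of Theorem 3.** *Stationarity of the link.* Put $\zeta=r\omega$, and let $M$ be the Hermitian $2\times2$ matrix with
$$M_{11}=P,\qquad M_{21}=\zeta\sqrt{P(1-P)},\qquad M_{22}=(1-P)r^2+(1-r^2)w .$$
Then $\sigma(\theta)=v_\theta^\top Mv_\theta$, where $v_\theta=(\cos\theta,\sin\theta)^\top$. Direct calculation gives
$$\det M=P(1-r^2)w,\qquad\det(I-M)=(1-P)(1-r^2)(1-w).$$
So $(P,\zeta,w)\mapsto M$ is a bijection from $(0,1)\times\{|\zeta|<1\}\times(0,1)$ onto $\{0\prec M\prec I\}$. Its Jacobian is $P(1-P)(1-r^2)$.

For $\alpha,\beta>1$, the density of $(P,\zeta,w)$ is proportional to
$$P^{\alpha-1}(1-P)^{\beta-1}(1-r^2)^{\alpha+\beta-3}w^{\alpha-2}(1-w)^{\beta-2}.$$
The density of $M$ is therefore proportional to $(\det M)^{\alpha-2}\det(I-M)^{\beta-2}$. This law is invariant under $M\mapsto O^\top MO$ for every rotation $O$.

The law of $M$ is weakly continuous in $(\alpha,\beta)\in[1,\infty)^2$. At $(1,1)$ this holds because $r\to1$, which removes the dependence on $w$. So the invariance, and $0\preceq M\preceq I$, hold for all $\alpha,\beta\ge1$.

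It follows that $\sigma$ takes values in $[0,1]$, and that $\sigma(\cdot+\theta_0)$ has the law of $\sigma$ for every $\theta_0$. Since $v_\theta'\perp v_\theta$, we also have $|\sigma'|\le2\|M-I/2\|\le1$.

*Positivity.* Fix $x$ and condition on $h$. By stationarity we may assume $h(x)=0$. Then $\tilde\pi(x)=P\sim\mathcal B(\alpha,\beta)$, whatever $h$ is.

Put $z_1=\sqrt P$ and $z_0=\omega\sqrt{1-P}$, so that $|z_0|^2+|z_1|^2=1$. Then
$$\sigma(\theta)=|z_1\cos\theta+rz_0\sin\theta|^2+(1-r^2)w\sin^2\theta\,(|z_0|^2+|z_1|^2),$$
$$1-\sigma(\theta)=|z_0\cos\theta-rz_1\sin\theta|^2+(1-r^2)(1-w)\sin^2\theta\,(|z_0|^2+|z_1|^2).$$
Both are sums of squared moduli of linear forms in $(z_0,z_1)$. The likelihood of $t$ tests is thus a finite sum of terms $|\sum_ke_kz_1^kz_0^{t-k}|^2$, where the real numbers $e_k$ do not depend on $(P,\omega)$.

Averaging over $\omega$ removes the cross terms and leaves $\sum_ke_k^2P^k(1-P)^{t-k}$. Averaging over $(r,w,h)$ then gives (1). ∎

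**Proof of Theorem 1.** Theorem 2 with $H=1$ shows that (a) implies (b). Theorem 3, with $h(x)$ equal to $L$ times the first coordinate of $x$, shows that (b) implies (c). This prior is non-trivial because $\sigma$ is analytic and almost surely non-constant. Clearly (c) implies (a). ∎

**Proof of Corollary 1.** We use Theorem 2.1 of Ghosal et al. (2000), who also study priors on nets. It applies to i.i.d. data and a sequence $\varepsilon_t\to0$ with $t\varepsilon_t^2\to\infty$. Suppose that:

- the Hellinger $\varepsilon_t$-packing number of the model is at most $e^{t\varepsilon_t^2}$;
- the prior gives mass at least $e^{-Ct\varepsilon_t^2}$ to the densities $f$ for which $\log(f_0/f)$ has first and second moments at most $\varepsilon_t^2$ under the true density $f_0$.

Then the posterior mass outside a Hellinger ball around $f_0$, of radius a large multiple of $\varepsilon_t$, tends to $0$ in probability.

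The sup-norm entropy of a Hölder ball is $\mathcal O(\varepsilon^{-d/\nu})$. The functions $\sqrt{\sigma(\theta)}=\|M^{1/2}v_\theta\|$ and $\sqrt{1-\sigma(\theta)}=\|(I-M)^{1/2}v_\theta\|$ are $1$-Lipschitz, and an $\varepsilon^2$-net for $M$ has size polynomial in $1/\varepsilon$. So the model has Hellinger entropy $\mathcal O(\varepsilon^{-d/\nu})$.

The event $\{1-P\le\varepsilon^2,\ 1-r^2\le\varepsilon\}$ has probability at least $c\,\varepsilon^{\alpha+3\beta-2}$, and on it $\|\sigma-\cos^2\|_\infty\le3\varepsilon$. Hence
$$\Pr(\|\tilde\pi-\pi\|_\infty\le4\varepsilon)\ge\exp(-C\varepsilon^{-d/\nu}).$$
Since $\eta\le\pi\le1-\eta$, both moments of the log-likelihood ratio are $\mathcal O(\varepsilon^2)$ on this set, for small $\varepsilon$.

Both conditions therefore hold when $\varepsilon_t$ is a large multiple of $t^{-\nu/(2\nu+d)}$. The $L_2$ distance is at most a constant times the Hellinger distance, which completes the proof. ∎

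### A.4. Proof of exactness of the inference engine

We use three properties of GBP.

**(i)** Fix a cell and a point $y$ in it, and let $p=\tilde\pi(y)$. The law of $\gamma$ is rotation invariant, so the heading of this cell's arc at $y$ is uniform given $\gamma(y)$. By the spherical law of cosines, for $y+u$ in the cell,
$$\tilde\pi(y+u)=\big|\sqrt p\cos\kappa u+\omega\sqrt{1-p}\sin\kappa u\big|^2,\tag{5}$$
where $\omega$ is uniform on the unit circle and independent of $p$.

**(ii)** The heading is redrawn at each knot. By (5), the paths of $\tilde\pi$ on the two sides of a knot are therefore independent given the value there.

**(iii)** The values $p_j=\tilde\pi(j\Delta)$ form a Markov chain with uniform marginals. By (5), its transition density $q(p,\cdot)$ is an arcsine density, with centre $p+(1-2p)\sin^2\kappa\Delta$ and half-width $|\sin 2\kappa\Delta|\sqrt{p(1-p)}$, whenever this width is positive. Applying (5) at both ends of a cell shows that the chain is reversible, so $q$ is symmetric.

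**Proof of Theorem 4.** Put $z=\bar\omega\sqrt{p/(1-p)}$. From (5) and the identity $F_u^0+F_u^1=1+zz'$, we get
$$\tilde\pi(y+u)=(1-p)F_u^1(z,\bar z),\qquad1-\tilde\pi(y+u)=(1-p)F_u^0(z,\bar z).$$
A product of messages in the cell, of total degree $n$, therefore equals $(1-p)^n\Phi(z,\bar z)$, where $\Phi$ is the polynomial formed in the merge. Its average over $\omega$ is $\sum_k\Phi_{kk}\,p^k(1-p)^{n-k}$. So a merge computes the conditional expectation of the product given $\tilde\pi(y)$.

If the input entries are non-negative, then $\Phi$ is a non-negative combination of products $f(z)f(z')$ with $f$ a real polynomial. Hence $\Phi_{kk}\ge0$.

By (ii) and induction, each message passed in steps 1 and 2 is the probability of the outcomes already visited on that side, given the value at its knot. By (ii) again, step 3 produces the left side of (1). This proves conjugacy, and step 4 is Bayes' rule.

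By the fast Fourier transform, two bivariate polynomials of degree $\mathcal O(n)$ can be multiplied in $\mathcal O(n^2\log n)$ operations. To expand a message, split the sum over $k$ into halves, factor out a power of $F_u^0$ or $F_u^1$, and recurse. To multiply the tests of a cell, use a balanced product tree. Both costs satisfy $W(n)\le2W(n/2)+\mathcal O(n^2\log n)$. Each of the $N$ merges thus costs $\mathcal O(t^2\log t)$. ∎

### A.5. Proof of convergence

Let $J=[\eta/2,1-\eta/2]$ and $\Lambda=\kappa+L$. The error $\xi=\tilde\pi-\pi$ is $\Lambda$-Lipschitz. Let $K\ge12(\Lambda+1)/\eta$ be an integer, to be fixed below in terms of $L,\eta,\kappa$. Since the loss is at most $1$, we may assume throughout that $\Delta$ is sufficiently small in terms of these constants.

A knot is *good* if $|\xi|\le K\Delta$ there. A *block* is an interval $I=[a\Delta,b\Delta]$ between knots, with each end declared *pinned* or *free*. The left end may be free only if $a=0$, and the right end only if $b=N$. The length of the block is $\ell=b-a$.

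For $\ell\ge2K$, let $g=(K+\Lambda+1)\Delta$ on the first $K$ and last $K$ cells of $I$, and $g=(\Lambda+1)\Delta$ on the others. Let $\mathcal G$ be the event that $|\xi|\le g$ on $I$.

**Lemma 2.** There is a constant $C_1>0$, independent of $K$, with the following property. For every block with $\ell\ge2K$, the prior probability of $\mathcal G$ given any good values at the pinned ends is at least $e^{-C_1\ell}$.

**Proof.** For $p\in J$, the half-width in (iii) lies between $(L+5/2)\Delta$ and $\kappa\Delta$, and the centre is $p+\mathcal O(\Delta^2)$. Hence
$$q(p,p')\ge\frac1{4\kappa\Delta}\ \text{ if }|p-p'|\le(L+2)\Delta,\qquad\|q(p,\cdot)\|_{3/2}\le C\Delta^{-1/3}.\tag{6}$$

By symmetry, the restriction of $q$ to $J\times J$ defines an operator of norm at most $C\Delta^{-1/3}$ from $L_1$ to $L_{3/2}$, and from $L_3$ to $L_\infty$. By Riesz–Thorin, the same bound holds from $L_{3/2}$ to $L_3$.

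A chain started at a good value stays in $J$ for three steps. By Hölder's inequality, its three-step density is at most $C^3/\Delta$. Since $q$ is doubly stochastic, its $\ell$-step density obeys the same bound.

Choose $m_a,\dots,m_b$ as follows. They equal $\xi$ at a pinned end, vanish at a free end, vanish for $a+K\le j\le b-K$, and are linear in between. Require that $|\xi(j\Delta)-m_j|\le\Delta/2$ at every unpinned knot of $I$. This implies $\mathcal G$. It also keeps every $p_j$ in $J$, with $|p_{j+1}-p_j|\le(L+2)\Delta$.

By (6), the conditional probability of this requirement is at least:

- $(4\kappa)^{-\ell}$ with one pinned end, using reversibility if it is the right end;
- $\Delta(4\kappa)^{-\ell}$ with no pinned end, in which case $\Delta=1/\ell$;
- $(4\kappa\Delta)^{-\ell}\Delta^{\ell-1}/(C^3/\Delta)=C^{-3}(4\kappa)^{-\ell}$ with two pinned ends. ∎

**Proof of Theorem 5.** The running time follows from Theorem 4 and $T\le t$. For the risk, we discard the tests with $A_i=0$, which carry no information.

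*Step 1: reduction to excursions.* Fix $x$. Given a path, extend an interval from $x$ in each direction to the nearest good knot, and pin that end. If there is no such knot, stop at the boundary and leave that end free. If the resulting block has length $\ell$, then
$$|\xi(x)|\le(K+\Lambda\ell)\Delta .$$
This also holds when both ends are free, since the right side is then at least $1$.

No interior knot of this block is good. If $\ell\ge2$, then $|\xi|\ge(K-\Lambda)\Delta\ge K\Delta/2$ on the whole block, and $\xi$ has constant sign there.

For a fixed block with $\ell\ge2K$ and a fixed sign, let $\mathcal E$ be the event that the pinned ends are good and $\pm\xi\ge K\Delta/2$ on $I$. Let $X$ be the posterior probability of $\mathcal E$. At most $8(\ell+1)$ such events have length $\ell$ and $x\in I$. It suffices to prove that $\mathbb E_{\mathcal S}X\le Ce^{-\ell}$, since the risk at $x$ is then at most
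$$\Delta^2\Big[(K+2K\Lambda)^2+8C\sum_{\ell\ge2K}(\ell+1)(K+\Lambda\ell)^2e^{-\ell}\Big]=\mathcal O(T^{-2/3}).$$

*Step 2: single tests.* Let $\mu_{i,p}$ be the Bernoulli law with mean $A_ip+B_i$. For $p\in J$, we have $\eta\,\mu_{i,1/2}\le\mu_{i,p}\le2\mu_{i,1/2}$ at both outcomes. Since $\tau_i=A_i^2/(4\mu_{i,1/2}(0)\mu_{i,1/2}(1))$, it follows for $p,p'\in J$ that
$$\sum_s\frac{\mu_{i,p}(s)^2}{\mu_{i,p'}(s)}\le1+\frac{4\tau_i(p-p')^2}{\eta^2},\tag{7}$$
$$\sum_s\sqrt{\mu_{i,p}(s)\mu_{i,p'}(s)}\le1-\frac{\tau_i(p-p')^2}4.\tag{8}$$

*Step 3: surgery.* Condition on all test points and on the outcomes outside $I$. Let $\Pi'$ be the posterior given only these outcomes. By (ii), the law of the path on $I$ given its pinned values is the same under $\Pi'$ as under the prior. Lemma 2 therefore gives
$$\Pi'(\mathcal G)\ge e^{-C_1\ell}\,\Pi'(\mathcal E).$$
We may assume $\Pi'(\mathcal E)>0$.

Let $f_\phi$ be the joint mass function of the outcomes inside $I$ under a probability function $\phi$. Let $f_{\mathcal E}$ and $f_{\mathcal G}$ be its averages under $\Pi'(\cdot|\mathcal E)$ and $\Pi'(\cdot|\mathcal G)$. Bayes' rule gives
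$$X^2\le X\le e^{C_1\ell}f_{\mathcal E}/f_{\mathcal G}.\tag{9}$$
By convexity and (7), summing over the outcomes inside $I$,
$$\sum f_\pi^2/f_{\mathcal G}\le\exp\Big(\frac4{\eta^2}\sum_{x_i\in I}\tau_i\,g(x_i)^2\Big).\tag{10}$$

*Step 4: testing.* Put $\pi_1=\pi\pm K\Delta/2$, with the sign of $\mathcal E$, and let
$$\mathcal R=\{f_{\pi_1}\ge f_\pi\},\qquad\rho=\exp\Big(-\frac{K^2\Delta^2}{16}\sum_{x_i\in I}\tau_i\Big).$$
Let $\rho_i$ be the left side of (8) for $p=\pi(x_i)$ and $p'=\pi_1(x_i)$. Then
$$f_\pi(\mathcal R)\le\sum\sqrt{f_\pi f_{\pi_1}}=\prod_{x_i\in I}\rho_i\le\rho .$$

The function
$$p\mapsto\sum_s\mu_{i,p}(s)\sqrt{\mu_{i,\pi(x_i)}(s)/\mu_{i,\pi_1(x_i)}(s)}$$
is affine. It equals $\rho_i\le1$ at $\pi_1(x_i)$, and is at least $1/\rho_i$ at $\pi(x_i)$ by Jensen's inequality. For $\phi\in\mathcal E$, the value $\pi_1(x_i)$ lies between $\pi(x_i)$ and $\phi(x_i)$, so the function is at most $\rho_i$ at $\phi(x_i)$. Hence
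$$f_\phi(\mathcal R^c)\le\sum f_\phi\sqrt{f_\pi/f_{\pi_1}}\le\rho,$$
and so $f_{\mathcal E}(\mathcal R^c)\le\rho$.

By Cauchy–Schwarz, (9) and (10),
$$\begin{aligned}\sum f_\pi X&\le\rho+\Big(\sum\frac{f_\pi^2}{f_{\mathcal G}}\Big)^{1/2}\Big(\sum_{\mathcal R^c}f_{\mathcal G}X^2\Big)^{1/2}\\&\le2\exp\Big(\frac{C_1\ell}2+\sum_i\tau_i\psi(x_i)\Big),\end{aligned}$$
where $\psi=2g^2/\eta^2-K^2\Delta^2/32$ on $I$, and $\psi=0$ elsewhere.

*Step 5: averaging over the test points.* Since $\tau_i\in[0,1]$, convexity gives $e^{\tau_i\psi}\le1+\tau_i(e^\psi-1)$. Therefore
$$\mathbb E_{\mathcal S}X\le2\exp\Big(\frac{C_1\ell}2+T\int_0^1(e^\psi-1)\Big).$$
On the $\ell-2K$ middle cells, the lower bound on $K$ gives $\psi\le-K^2\Delta^2/64$, so $e^\psi-1\le-K^2\Delta^2/128$. On the other $2K$ cells, $e^\psi-1=\mathcal O(\Delta^2)$. Since $1/8\le T\Delta^3\le1$, we obtain
$$\mathbb E_{\mathcal S}X\le C\exp\Big(\frac{C_1\ell}2-\frac{K^2\ell}{1024}\Big),$$
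where $C$ depends only on $K,L,\eta,\kappa$.

As $C_1$ does not depend on $K$, we can choose $K$ with $K^2\ge1024(1+C_1/2)$. Then $\mathbb E_{\mathcal S}X\le Ce^{-\ell}$, as required in Step 1. ∎
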